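# Critical Particle Numbers for Track Recovery in Sequential Cross-Pollination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential cross-pollination fuses a running particle estimate with fresh trajectories that have seen only the latest observation. We ask whether it recovers a lost target when the number of particles $N$ is fixed, and we answer this for the constant-velocity model with position measurements. Under norming-together, the fresh trajectories eventually stop being selected, and the outcome depends only on $N$, whatever the noise levels. Two particles lose the target for ever. Three to five particles regain it infinitely often, but are lost with probability tending to one. Six or more give a limiting error distribution, which has a power-law tail with an explicit exponent and has finite variance exactly when $N\ge16$. The same classification holds for the bootstrap filter. Under norming-apart, no number of particles gives a limiting distribution.

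## 1. Introduction

Cross-pollination, in the form given by Miller, Schneider, Corcoran and Bernstein [1], combines particle estimates built from disjoint parts of a data set. Each particle is weighted by the likelihood of the data it has not seen. The weights are normalized within each estimate (*norming-apart*) or across all of them (*norming-together*), and the pool is resampled. A single application has error of order $N^{-1/2}$ when the likelihoods are bounded above and below [1].

The same paper gives a sequential version for tracking and runs it for twenty epochs on the constant-velocity model of Gordon, Salmond and Smith [2]. This version is the bootstrap filter of [2] with a new family of trajectories offered at each epoch, in the spirit of mixture proposals in robot localization [3]. It is suggested in [1] that these trajectories may relieve particle depletion.

A tracker runs for a long time with fixed $N$, so large errors eventually occur (see Gerber [4]). What happens next? We ask whether sequential cross-pollination finds the target again, and whether the fresh trajectories are what find it. We show that in the long run they play no useful part. Recovery comes from a weak damping effect in the resampling step, and we compute exactly how many particles this effect needs. To our knowledge, the resulting thresholds and tail exponent are also new for the bootstrap filter.

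## 2. Method

### 2.1. Objective and Set-Up

The target has position $X_t$ and velocity $V_t$, a Gaussian prior at time $0$, and

$$
V_t=V_{t-1}+W_t,\qquad X_t=X_{t-1}+V_{t-1}+\tfrac12W_t,\qquad y_t=X_t+\sigma\xi_t. \tag{2.1}
$$

Here $W_t,\xi_t$ are independent standard normals and $\sigma>0$ is arbitrary. This is one coordinate of the motion model in [1, Section 3.4], in units of the process noise. In place of a bearing we observe a position, which is what a distant bearing sensor measures. Let $g_t$ be the likelihood of $y_t$.

At epoch $t$, the sequential algorithm in the pseudo-code of [1] pools two families of trajectories.

- The $N$ current particles are moved forward by the motion model and weighted by $g_t$. We call them *residents*.
- $N$ *fresh* trajectories, informed only by $y_t$, are weighted by $\prod_{k<t}g_k$.

In [1], the fresh trajectories are obtained by resampling $N$ prior trajectories with weights $g_t$. Our results also allow them to be exact independent draws given $y_t$.

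Norming-together normalizes the $2N$ weights jointly, while norming-apart gives each family total weight $1/2$. Multinomial resampling then selects $N$ particles. Omitting the fresh family gives the bootstrap filter. Pseudo-code is in Appendix B.

### 2.2. Long-Run Description of the Error

Let $e_t^i\in\mathbb R^2$ be the state of particle $i$ after resampling, minus the true state, and let $e_t=(e_t^1,\dots,e_t^N)$. The particles are exchangeable, and we write $(x_t,v_t)=e_t^1$. Let $c_N$ and $q_N$ be the mean and variance of the maximum of $N$ independent standard normals, and set

$$
\alpha_N=\frac32\left(\frac{c_N^2}{1+q_N}-1\right). \tag{2.2}
$$

**Theorem 2.1.** *Let $N\ge2$. Under norming-together, almost surely only finitely many fresh trajectories are ever selected. The following hold both for this algorithm and for the bootstrap filter.*

*(a) If $N=2$, then $|(x_t,v_t)|\to\infty$ almost surely.*

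*(b) If $N\in\{3,4,5\}$, then $\liminf_t|(x_t,v_t)|=0$ almost surely, but $|(x_t,v_t)|\to\infty$ in probability.*

*(c) If $N\ge6$, then the law of $e_t$ converges in total variation to a probability measure $\mu$, the same for both algorithms. As $r\to\infty$,*

$$
\mu(|x|>r)\asymp r^{-\alpha_N},\qquad \mu(|v|>r)\asymp r^{-2\alpha_N},
$$

*where the implied constants depend on $N$ and $\sigma$.*

**Theorem 2.2.** *Under norming-apart, for every $N$ there is $\varepsilon>0$ such that $\mathbb P(|v_t|\ge\varepsilon\sqrt t)\ge1/4$ for all large $t$.*

The proofs are in Appendix A. The following heuristic explains (2.2). Write $c=c_N$ and $Q=1+q_N$.

Far from the target, resampling keeps only the particle that accelerated hardest toward it. The error then feels a restoring force of constant size $c$ and noise of variance $Q$. It overshoots and oscillates, nearly conserving the energy $H\approx v^2/2+c|x|$. If it passes the target at speed $R=\sqrt{2H}$, half an oscillation lasts $2R/c$ steps. Over that time the noise adds energy with mean $QR/c$ and variance $2QR^3/(3c)$.

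Selection acts on the *predicted* position, so the force reverses a fraction of a step before the target is passed. This fraction is asymptotically uniform, and the early reversal removes energy $cR$ on average. Gain and loss are therefore of the same order at every amplitude. Together with the variance, they make $H^{1+\alpha_N}$ approximately a martingale.

### 2.3. Relation to Time-Uniform Particle Filter Theory

Time-uniform convergence of particle filters was proved under strong mixing by Del Moral and Guionnet [5]. Van Handel [6] obtained a time-averaged version for ergodic signals, assuming tightness of the particles. Heine and Crisan [7] treat some non-ergodic signals with informative observations, and Douc, Moulines and Olsson [8] control the asymptotic variance.

The closest work is that of Caffarel, Del Moral and de Montella [9]. For linear dynamics in a quadratic potential, they prove uniform estimates under stability conditions, and divergence for every fixed $N$ in an unstable case. The observation that selection can only exploit the most extreme of $N$ noise variables underlies their divergence result. The recent papers [10, 11] develop this Lyapunov approach, including geometric ergodicity at fixed $N$. Model (2.1) lies on the boundary between the stable and unstable regimes. There, stability depends on $N$, and the limiting error always has a polynomial tail.

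We use two classical ideas: averaging the energy of a perturbed oscillator [12], and Lamperti's power Lyapunov functions [13]. Hairer [14] found a comparable critical balance between heating and dissipation in a system of two oscillators.

## 3. Applications

### 3.1. Moments of the Tracking Error

The exponent $\alpha_N$ increases with $N$ (Lemma A.6). Tables of normal order statistics [15] give the following values.

| $N$ | 2 | 3 | 5 | 6 | 9 | 10 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|
| $c_N$ | 0.5642 | 0.8463 | 1.1630 | 1.2672 | 1.4850 | 1.5388 | 1.7359 | 1.7660 |
| $q_N$ | 0.6817 | 0.5595 | 0.4475 | 0.4159 | 0.3574 | 0.3443 | 0.3010 | 0.2950 |
| $\alpha_N$ | −1.22 | −0.81 | −0.10 | 0.20 | 0.94 | 1.14 | 1.97 | 2.11 |

The limiting position error is thus integrable exactly when $N\ge10$, and has finite variance exactly when $N\ge16$. By properties (P1) and (P2) below, the diameter of the cloud has all moments under $\mu$, so the error of the particle mean has the same tail. Its $p$th absolute moment tends to infinity with $t$ whenever $p>0$ and $p\ge\alpha_N$, although the exact Kalman filter has Gaussian errors of bounded variance. Since $\alpha_N\sim3\log N$, a finite $p$th moment requires $N=e^{p/3+o(p)}$ particles.

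### 3.2. Multiple Sensors at Each Epoch

One can also apply the batch method of [1] at every epoch. Suppose $M\ge2$ sensors measure the position with independent Gaussian errors of standard deviations $\sigma_1<\sigma_2\le\dots\le\sigma_M$. Each sensor draws $N$ independent particles from the one-step prediction of the current cloud and resamples them with its own likelihood. The $M$ estimates are then fused into $N$ particles by norming-together.

**Corollary 3.1.** *Statements (a)–(c) of Theorem 2.1 hold for this filter, with its own limit $\mu$ and the same exponent $\alpha_N$, for every $M$.*

It is remarked in [1] that norming-together may select only the particles of the most accurate sensor. After a loss of track this is what happens, so the other particles do not improve the exponent. Two sensors with five particles each have no limiting error distribution, whereas a bootstrap filter with ten particles has an integrable one.

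### 3.3. Inflated Process Noise

Suppose the bootstrap filter multiplies the standard deviation of its process noise by $\kappa$. Theorem A.5 then gives the exponent

$$
\alpha=\frac32\left(\frac{\kappa^2c_N^2}{1+\kappa^2q_N}-1\right). \tag{3.1}
$$

Inflation raises the exponent, but never beyond $\frac32(c_N^2/q_N-1)$. For example, three particles have a limiting error distribution when $\kappa\ge2.6$.

## 4. Discussion

The two normalizations fail to use the fresh trajectories for opposite reasons. A trajectory that ignores the past has a log-weight of order $-t^4$. Norming-together therefore rejects it, even when the residents are lost. Norming-apart discards that scale and gives the fresh family half of the mass. Our results support the preference for norming-together reported in [1], but show that its long-run stability is entirely that of the bootstrap filter.

We have treated one coordinate, multinomial resampling at every epoch, and no perturbation of the selected particles. The experiment in [1] includes intermediate resampling and perturbation, which we do not analyze. We have not estimated how the constants in Theorem 2.1(c) depend on $N$, so we make no claim about time-uniform convergence as $N\to\infty$. In the plane, a lost cloud can orbit the target, and the thresholds may differ. It would also be interesting to analyze fresh trajectories that are drawn and weighted using only a bounded window of observations.

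## Appendix A. Theory

### A.1. Notation and Basic Properties

Until Section A.5, $e_t$ is the error chain of either the bootstrap filter or the filter of Section 3.2, with $N\ge2$. Both are time-homogeneous Markov chains on $\mathbb R^{2N}$. Particles move with noises $w_t^i\sim\mathcal N(0,\kappa^2)$. For the second filter, $w_t^1,\dots,w_t^N$ denote the noises of sensor 1. Put

$$
c=\kappa c_N,\qquad Q=1+\kappa^2q_N,\qquad \alpha=\tfrac32(c^2/Q-1),\qquad\beta=\alpha+1.
$$

Positive constants $C,\varepsilon$ depend on the model and on $N$, and may change from line to line.

A cloud is *collapsed* if all its particles have the same state. Let $\lambda$ be Lebesgue measure on the plane of collapsed clouds. Let $u_t=x_t+v_t$ be the predicted position error and $s_t$ its sign, with $s_t=1$ when $u_t=0$. Define

$$
m_t=\max_i(-s_{t-1}w_t^i),\qquad \zeta_t=-s_{t-1}(m_t-c)-W_t.
$$

Given the past, $\zeta_t$ has mean $0$, variance $Q$ and uniformly sub-Gaussian tails.

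**Lemma A.1.** *The chain can be driven by i.i.d. noise so that the following hold, where $B_t$, $A_t$ and $\Theta_t$ depend only on the noise of step $t$.*

*(P1) Each particle at time $t$ arises from one at time $t-1$ by $(x,v)\mapsto(x+v+\Delta/2,\,v+\Delta)$ with $|\Delta|\le B_t$. The variable $B_t$ has sub-Gaussian tails, and $|\zeta_t|\le B_t+c$.*

*(P2) The event $A_t$ has positive probability and forces $e_t$ to be collapsed.*

*(P3) We have $\mathbb P(\Theta_t\ge r)\le C/r$. If $e_{t-1}$ is collapsed and $|u_{t-1}|>\Theta_t$, then $e_t$ is collapsed and $\Delta=-cs_{t-1}+\zeta_t$. We call such a step greedy.*

*(P4) For each $r$ there is $\delta>0$ such that, whenever $|e_0^1|\le r$, the laws of $e_2$ and $e_3$ both dominate $\delta\lambda$ restricted to $\{|(x,v)|\le r\}$.*

*Proof.* Consider the bootstrap filter and drop the index $t$. Property (P1) holds with $B=1+|W|+\max_i|w^i|+\sigma|\xi|$.

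Resample by inversion from independent uniforms $U_1,\dots,U_N$, listing the particles in decreasing order of weight. Let $U^*=\max_iU_i$. The cloud collapses on the heaviest particle whenever that particle's normalized weight is at least $U^*$. Hence (P2) holds with $A=\{U^*\le1/N\}$.

From a collapsed cloud, the residuals are $u+(w^i-W)/2-\sigma\xi$. If $|u|>2B$, they all have sign $s$ and modulus at least $|u|/2$. The heaviest particle then has $w^i=-sm$. Its log-weight exceeds every other by at least $G|u|/(4\sigma^2)$, where $G=\min_{i\ne j}|w^i-w^j|$. So (P3) holds with

$$
\Theta=2B+\frac{4\sigma^2}{G}\log\frac{N}{1-U^*}.
$$

The tail bound follows because $\mathbb P(G\le a)\le Ca$, while the logarithm is integrable and independent of $G$.

For (P4), restrict $W$, $\xi$ and the noise of a child of particle 1 to a bounded set. The likelihood of that child is bounded below, and all likelihoods are bounded above. It is therefore the sole survivor with probability bounded below. After two such steps, the error is an affine function of the two Gaussian increments. Its linear part $(\Delta_1,\Delta_2)\mapsto(\frac32\Delta_1+\frac12\Delta_2,\ \Delta_1+\Delta_2)$ is invertible. This gives the claim for $e_2$, and one preliminary step gives it for $e_3$.

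For the filter of Section 3.2, include the noises of all sensors in $B$. The arguments for (P1), (P2) and (P4) are the same, with $U^*\le1/(MN)$ in the final resampling. For (P3), the calculation above shows that sensor 1 returns $N$ copies of its extreme particle. When $|u|\ge B$, the cross-weight of any particle of sensor $j$ has logarithm

$$
-\tfrac12u^2\sum_{k\ne j}\sigma_k^{-2}+O(B|u|).
$$

Sensor 1 thus leads every other sensor by at least $\varepsilon u^2-CB|u|$. Adding $C\big(B-\log(1-U^*)\big)$ to its threshold $\Theta$, with $U^*$ from the final resampling, gives (P3). ∎

### A.2. Half an Oscillation

With $u=x+v$ and $s$ its sign, define the energy

$$
H(x,v)=1+\tfrac12(v-cs)^2+c|u|=1+\tfrac12c^2+\tfrac12v^2+csx.
$$

Then $|x|+v^2\le CH$. Write $H_t=H(e_t^1)$ and $H_t^*=\max_iH(e_t^i)$. For fixed $s$, a step with increment $\Delta$ changes $v^2/2+csx$ by $(\Delta+cs)(v+\Delta/2)$. Consequently

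$$
H_t-H_{t-1}=\zeta_t\left(v_{t-1}-\tfrac12cs_{t-1}\right)+\tfrac12\zeta_t^2+c(s_t-s_{t-1})x_t+D_t, \tag{A.1}
$$

where the remainder $D_t$ vanishes on greedy steps.

Start from a collapsed cloud and put $R=\sqrt{2H_0}$. By symmetry, we assume $s_0=1$. Let $n=\lceil(2R+v_0)/c\rceil$, which lies between $R/c$ and $CR$. Let $\tau$ be the first time $t\ge n$ at which the cloud is collapsed. We call the run up to $\tau$ a *cycle*. The initial cloud is *ready* if $|v_0|\le R^{0.6}$, meaning that it is near a turning point of the oscillation.

**Lemma A.2.** *For every $k\ge1$, $\|\tau\|_{L^k}\le C_kR$ and $\|\max_{t\le\tau}H_t^*\|_{L^k}\le C_kH_0$.*

*Proof.* By (P2), $\tau-n$ is dominated by a geometric variable. The event $\{\tau\ge t\}$ is independent of $B_t$, so $S=\sum_{t\le\tau}B_t$ satisfies

$$
\|S\|_{L^k}\le\|B_1\|_{L^k}\sum_t\mathbb P(\tau\ge t)^{1/k}\le C_kR.
$$

By (P1), every particle up to time $\tau$ has $|v|\le|v_0|+S$ and $|x|\le|x_0|+\tau(|v_0|+S)$. The Cauchy–Schwarz inequality completes the proof. ∎

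An event has *overwhelming probability* if it fails with probability $O(R^{-k})$ for every $k$, uniformly in the initial cloud. The notation $\tilde O$ hides powers of $\log R$. Put $\ell=\lceil\log^2R\rceil$.

**Lemma A.3.** *With overwhelming probability, the following hold for $t\le\tau$.*

*(i) $\tau\le n+\ell$, $\ |H_t-H_0|\le R^{1.55}$, and $H_t^*\le2H_0$.*

*(ii) $v_t=-R+|R+v_0-ct|+O(R^{0.55})$.*

*(iii) The sign $s_t$ changes exactly once, at a time $T$ with $v_T=-R+O(R^{0.55})$ and $u_T=O(R)$.*

*(iv) The sums $\sum_{t\le\tau}\zeta_t^2$ and $\sum_{t\le\tau}|D_t|$ are $\tilde O(R)$.*

*(v) If the initial cloud is ready, then $|u_t|\le R^{1.6}$ for only $O(R^{0.6})$ times $t$, and $|u_t|\ge R/2$ unless $t\in\{T-1,T\}$.*

*Proof.* With overwhelming probability, the noise up to time $n+\ell$ has four properties:

- every $B_t$ is at most $\ell$;
- every $\ell$ consecutive steps include an event $A_t$;
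- at most $\ell$ steps have $\Theta_t\ge R$, since their number is binomial with bounded mean;
- all partial sums of the $\zeta_t$ are $\tilde O(\sqrt R)$, by Azuma's inequality for sub-Gaussian increments.

Assume these. Then $\tau\le n+\ell$, and the cloud always has diameter $\tilde O(1)$. Hence

$$
v_t-v_{t-1}=\tilde O(1),\qquad u_t-u_{t-1}=v_{t-1}+\tilde O(1). \tag{A.2}
$$

Let $\vartheta$ be the first time that $|H_t-H_0|>R^{1.55}$, or $n+\ell$ if that is earlier. For $t\le\vartheta$ we have $|v_{t-1}|\le2R$, so $H_t-H_{t-1}=\tilde O(R)$. Thus $|H_t-H_0|\le2R^{1.55}$ up to and including $\vartheta$.

In the zone $|u_t|\le R^{1.6}$, this energy bound forces $|v_t|=R+O(R^{0.6})$. By (A.2), each visit to the zone is a monotone passage at speed $R(1+o(1))$. It lasts $O(R^{0.6})$ steps, and contains at most one sign change and $O(1)$ times with $|u_t|\le R$. Between two visits the velocity must reverse, which takes at least $R/\tilde O(1)$ steps. There are therefore $\tilde O(1)$ visits up to $\vartheta$.

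A non-greedy step from a collapsed cloud requires $|u_{t-1}|\le R$ or $\Theta_t\ge R$. Every other non-greedy step occurs within $\ell$ steps after such a step. So there are $\tilde O(1)$ non-greedy steps up to $\vartheta$.

At a sign change $x_t=O(R)$, so (A.1) gives $D_t=\tilde O(R)$ at every step. The last three terms of (A.1) thus have absolute sums $\tilde O(R)$ up to $\vartheta$. The first term, summed up to $\vartheta$, is a martingale with $O(R)$ sub-Gaussian increments of scale $O(R)$. It is $\tilde O(R^{3/2})$ with overwhelming probability. Hence $|H_\vartheta-H_0|<R^{1.55}$ and $\vartheta=n+\ell$. Since also $H_t^*\le H_t+\tilde O(R)$, we obtain (i) and (iv).

Counting the non-greedy steps again,

$$
v_t=v_0-c\sum_{k<t}s_k+\tilde O(\sqrt R).
$$

By (i), $|v_t|\le R+O(R^{0.55})$ throughout, so a sign change must occur. At the first one, $u_T=O(R)$ and $u$ is decreasing, so (i) gives $v_T=-R+O(R^{0.55})$. Hence $cT=R+v_0+O(R^{0.55})$. A further visit to the zone would require a velocity near $+R$, which is not reached by time $n+\ell$. This proves (ii), (iii) and (v). ∎

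We call a cycle *good* if it satisfies (i)–(v), and *bad* otherwise. For large $R$, a good cycle ends at a ready cloud. Lemma A.2 with Markov's inequality, together with Lemma A.3, gives the following for every $k$.

**(★)** Except with probability $O(L^{-k})$, a cycle with $H_0\le\sqrt L$ has $\max_{t\le\tau}H_t^*\le L$, and a cycle with $H_0>\sqrt L$ is good.

### A.3. Energy Balance

**Lemma A.4.** *From a ready cloud,*

$$
\mathbb E[H_\tau-H_0]=\Big(\frac Qc-c\Big)R+O(R^{0.95}),\qquad
\mathbb E[(H_\tau-H_0)^2]=\frac{2Q}{3c}R^3+O(R^{2.95}). \tag{A.3}
$$

*Consequently, for every fixed real $p$,*

$$
\mathbb E[H_\tau^p;\ \mathrm{good}]=H_0^p\left(1+\frac{4Q}{3cR}\,p(p-\beta)+O(R^{-1.05})\right). \tag{A.4}
$$

*From any collapsed cloud, $\mathbb E[1+H_\tau^p;\ \mathrm{bad}]=O(R^{-k})$ for every $k$.*

*Proof.* The last claim follows from Lemmas A.2 and A.3, the bound $H\ge1$, and Cauchy–Schwarz. The same argument lets us neglect bad cycles in all expectations below.

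Sum (A.1) over the cycle. By optional stopping, the first sum has mean zero. By (ii), its second moment is

$$
Q\,\mathbb E\sum_{t\le\tau}\left(v_{t-1}-\tfrac12cs_{t-1}\right)^2=2Q\int_0^{R/c}(ct)^2\,dt+O(R^{2.6})=\frac{2Q}{3c}R^3+O(R^{2.6}).
$$

The other three sums are $\tilde O(R)$ on a good cycle. This proves the second formula in (A.3).

The second sum has mean $Q\,\mathbb E\tau/2=QR/c+O(R^{0.6})$. On a good cycle, the third sum is

$$
-2cx_T=-2c(u_T+R)+O(R^{0.55}).
$$

By (iv), the first formula in (A.3) therefore follows once we prove

$$
\mathbb P(\text{some step of the cycle is not greedy})=O(R^{-0.1}),\qquad
\mathbb E[u_T;\ \mathrm{good}]=-\tfrac12R+O(R^{0.9}). \tag{A.5}
$$

*The crossing phase is nearly uniform.* Let $(u_t^\circ,v_t^\circ)$ be the path from the same initial state with i.i.d. increments $\Delta_t^\circ=\min_iw_t^i-W_t$, which have mean $-c$. It agrees with the actual path up to time $T$, for as long as all steps are greedy. With overwhelming probability, for $t\le3R/c$,

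$$
v_t^\circ=-ct+O(R^{0.6}),\qquad u_t^\circ=\frac{R^2-c^2t^2}{2c}+O(R^{1.6}).
$$

On this event, $u_t^\circ$ exceeds $R^2/(4c)$ up to time $j=2\lfloor R/(4c)\rfloor$. It then decreases, and passes through $[-3R,3R]$ with decrements $R+O(R^{0.6})$. Let $Y$ be its first negative value after time $j$.

Fix $\delta\in[0,R]$. Subtract $4\delta/j^2$ from $W_t$ for $t\le j/2$, and add it for $j/2<t\le j$. For all $t\ge j$, this leaves $v_t^\circ$ unchanged and increases $u_t^\circ$ by exactly $\delta$. The shift of the standard Gaussian vector $(W_1,\dots,W_j)$ has Euclidean norm $4\delta j^{-3/2}=O(R^{-1/2})$. The laws of $(u_t^\circ)_{t\ge j}$ and $(u_t^\circ+\delta)_{t\ge j}$ are therefore within $O(R^{-1/2})$ in total variation. This remains true when $\delta$ is independent and uniform on $[0,R]$.

Now fix a path with the properties above. As $\delta$ runs through $[0,R]$, the first negative value of $u_t^\circ+\delta$ rises at unit speed, and drops by $R+O(R^{0.6})$ whenever it reaches zero. Its law is thus within $O(R^{-0.4})$ of the uniform law on $[-R,0]$ in total variation. So the same is true of $Y$. The value preceding $Y$ is $Y+R+O(R^{0.6})$, and hence

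$$
\mathbb P\left(|u_t^\circ|<R^{0.9}\text{ for some }t\le3R/c\right)=O(R^{-0.1}). \tag{A.6}
$$

*Non-greedy steps are rare.* Let $t$ be the first non-greedy step of a good cycle, so that $|u_{t-1}|\le\Theta_t$. There are three cases.

- If $|u_{t-1}|<R^{0.9}$, then $t-1\le T$ by (v), so $u_{t-1}=u_{t-1}^\circ$. By (A.6), this has probability $O(R^{-0.1})$.
- If $R^{0.9}\le|u_{t-1}|\le R^{1.6}$, then $\Theta_t\ge R^{0.9}$ at one of the first $O(R^{0.6})$ steps taken from the zone. Each $\Theta_t$ is independent of the past, so this has probability $O(R^{-0.3})$.
- If $|u_{t-1}|>R^{1.6}$, then one of $O(R)$ variables $\Theta_t$ exceeds $R^{1.6}$. This has probability $O(R^{-0.6})$.

On a good cycle with only greedy steps, $u_T=Y$. On every good cycle, $u_T=O(R)$. This proves (A.5), and hence (A.3).

Finally, $a=(H_\tau-H_0)/H_0$ is $O(R^{-0.45})$ on a good cycle. Thus

$$
(1+a)^p=1+pa+\tfrac12p(p-1)a^2+O(R^{-1.35}).
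$$

Substituting (A.3) and $H_0=R^2/2$, the coefficient of $1/R$ in the expectation is

$$
2p\Big(\frac Qc-c\Big)+\frac{4Q}{3c}\,p(p-1)=\frac{4Q}{3c}\,p(p-\beta).
$$

This is (A.4). ∎

### A.4. Classification of the Error Chain

By (P4), the chain is $\lambda$-irreducible and aperiodic, and the sets $\{|e^1|\le r\}$ are small. We use three standard facts about such chains [16, Chapters 8–10, 13 and 18].

**(F1)** Suppose a set of positive $\lambda$-measure is avoided for ever, with positive probability, from every point of another set of positive $\lambda$-measure. Then every small set is almost surely visited only finitely often.

**(F2)** Suppose a small set $K$ with $\lambda(K)>0$ is reached almost surely from every state. Then every set of positive $\lambda$-measure is almost surely visited infinitely often. There is an invariant measure $\mu\gg\lambda$, unique up to scaling, with $\mu(K)<\infty$. If $T_K$ is the first return time to $K$, then for $f\ge0$,

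$$
\mu(f)=\int_K\mu(de)\,\mathbb E_e\sum_{0\le t<T_K}f(e_t). \tag{A.7}
$$

**(F3)** In the situation of (F2), if $\mu$ is finite, the chain converges to the normalized $\mu$ in total variation. If $\mu$ is infinite, the probability of each small set tends to zero. Both statements hold from every initial state.

**Theorem A.5.** *From every initial cloud, conclusion (a) of Theorem 2.1 holds if $\alpha<-1$, conclusion (b) holds if $-1<\alpha<0$, and conclusion (c) holds with exponent $\alpha$ if $\alpha>0$.*

*Proof.* By (P2), the cloud almost surely collapses. From then on, run successive cycles, and let $Z_0,Z_1,\dots$ be the clouds at their endpoints. Fix a sufficiently large $h$, and let $K$ be the set of collapsed clouds with $H\le h$. A good cycle starting above energy $2h$ does not visit $K$.

*Step 1: transience when $\beta<0$.* Start from a ready cloud with $H\ge3h$, and take $p=\beta/2$. Stop the sequence $H(Z_k)^p$ when $H(Z_k)\le2h$. After a bad cycle, set it to $1$ and stop it. By Lemma A.4, this is a nonnegative supermartingale. It is therefore stopped with probability at most $(3/2)^p<1$. If it is never stopped, the chain avoids $K$. Now (F1) gives (a).

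*Step 2: recurrence when $\beta>0$.* Let $\chi=1$ on ready clouds and $\chi=2$ on other collapsed clouds. For fixed $0<p<\beta$, the function $F=\chi H^p$ satisfies

$$
\mathbb E[F(Z_1)\mid Z_0]\le F(Z_0)-\varepsilon H(Z_0)^{p-1/2}\qquad(Z_0\notin K). \tag{A.8}
$$

For ready clouds, this follows from Lemma A.4. For the others, a good cycle changes $F$ by the factor $1/2+o(1)$, and bad cycles are negligible.

Stopped at $K$, the supermartingale $F(Z_k)$ is almost surely bounded and the sum of its drifts is almost surely finite. By (A.8), this is possible only if $K$ is reached. Hence (F2) applies, and $\liminf_t|(x_t,v_t)|=0$ almost surely.

*Step 3: lower tail bound when $\beta>0$.* Fix $0<\eta<\min(\beta,0.02)$. In (A.4), the drift of $H^{\beta-\eta}$ is negative and dominates the error term for $H^\beta$. Thus, from a ready cloud and outside $K$, the function

$$
G_-=H^\beta-H^{\beta-\eta},
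$$

set to zero after a bad cycle, is a submartingale along $(Z_k)$.

Let $A$ be the set of ready clouds with $3h\le H\le4h$. Start in $A$, and stop after a bad cycle, or when $H(Z_k)\le2h$, or when $H(Z_k)\ge r$. This time is finite by Step 2. Optional stopping shows that a ready cloud with energy in $[r,2r]$ is reached without visiting $K$ with probability at least

$$
\frac{G_-(3h)-G_-(2h)}{(2r)^\beta}\ge\varepsilon r^{-\beta}.
$$

From that cloud, run $\lfloor\delta\sqrt r\rfloor$ further cycles. While the cycles are good and the energy stays in $[r/2,4r]$, (A.3) bounds the conditional mean of each increment by $C\sqrt r$ in modulus, and its second moment by $Cr^{3/2}$. For a small fixed $\delta$, Doob's inequality and Lemma A.3 show that, with probability at least $1/2$, all these cycles are good and start in $[r/2,4r]$.

In each of them, (i) and (ii) give $|v_t|\ge R/4$ and $c|x_t|\ge R^2/5$ for $R/(3c)\le t\le2R/(3c)$. Altogether, at least $\varepsilon r$ steps have $|x|\ge\varepsilon r$ and $|v|\ge\varepsilon\sqrt r$.

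Since $\lambda(A)>0$, we have $\mu(A)>0$. By (A.7), the excursions from $K$ that reach $A$ have positive measure. Applying (A.7) again gives, for large $r$,

$$
\mu\left(|x|\ge\varepsilon r,\ |v|\ge\varepsilon\sqrt r\right)\ge\varepsilon r^{1-\beta}=\varepsilon r^{-\alpha}. \tag{A.9}
$$

If $\alpha<0$, letting $r\to\infty$ shows that $\mu$ is infinite. Together with Step 2 and (F3), this proves (b).

*Step 4: upper tail bound when $\beta>1$.* Take $p=1$ in (A.8). A cycle has expected length at most $CH^{1/2}$. So, from a collapsed cloud of energy $H$, the expected time until a cycle ends in $K$ is at most $CH$. This holds inside $K$ as well, by applying Lemma A.2 to the first cycle. By (A.7), $\mu$ is finite, and (F3) gives convergence in total variation.

As in Steps 2 and 3, $G_+=\chi(H^\beta+H^{\beta-\eta})$ is a supermartingale along $(Z_k)$ outside $K$. Start in $K$ and run until a cycle ends in $K$. This run lasts at least $T_K$ steps. Let $\nu$ be the first $k$ in the run with $H(Z_k)\ge r$. Optional stopping gives

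$$
\mathbb E[H(Z_\nu);\ \nu<\infty]\le r^{1-\beta}\,\mathbb E[G_+(Z_\nu);\ \nu<\infty]\le r^{1-\beta}\,\mathbb E\,G_+(Z_1)\le Cr^{-\alpha}.
$$

The expected duration of the run after $Z_\nu$ is therefore at most $Cr^{-\alpha}$.

Each earlier cycle starts below energy $r$. By (★), Lemma A.2 and Cauchy–Schwarz, it spends expected time $O(r^{-k})$ above energy $2r$, for every $k$. The expected number of cycles in the run is bounded. Hence (A.7) gives $\mu(H>2r)\le Cr^{-\alpha}$. Since $|x|+v^2\le CH$, this and (A.9) prove (c). ∎

**Lemma A.6.** *The sequence $\alpha_N$ is strictly increasing.*

*Proof.* Since $c_N$ is strictly increasing, it suffices to show that $q_N$ is nonincreasing. Let $\phi$ and $\Phi$ be the density and distribution function of a standard normal $Z$. We have $(\log(\phi/\Phi))''(x)=-\operatorname{Var}(Z\mid Z<x)<0$. The function $-\log\Phi(x)=\int_x^\infty\phi/\Phi$ is then log-concave, being the tail integral of a log-concave function.

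The inverse $\psi$ of $-\log(-\log\Phi)$ is therefore increasing and concave. If $G,G'$ are independent standard Gumbel variables, the maximum of $N$ normals has the law of $\psi(G+\log N)$. Thus

$$
q_N=\tfrac12\,\mathbb E\big(\psi(G+\log N)-\psi(G'+\log N)\big)^2,
$$

which is nonincreasing by concavity. ∎

The table in Section 3.1 gives $\alpha_2<-1<\alpha_3$ and $\alpha_5<0<\alpha_6$. Theorem A.5 and Lemma A.6 now prove Corollary 3.1 and the bootstrap case of Theorem 2.1.

### A.5. The Fresh Trajectories

We first show that even a lost bootstrap filter cannot move away quickly.

**Lemma A.7.** *There is $C$ such that, as $h\to\infty$ and uniformly over initial clouds with $H_0^*\le h$, the bootstrap filter satisfies*

$$
\mathbb P\left(H_t^*\le C(h+t^{3/2})\text{ for all }t\right)\to1.
$$

*Proof.* Fix a power of two $k$ and put $L=h+k^{3/2}$. The following statements hold outside an event of probability $O(L^{-1})$.

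By (P1) and (P2), the first collapse occurs within $\log^2L$ steps, and $H^*\le2L$ until then. At most $k+1$ cycles start by time $k$, and each obeys (★).

A good cycle starting at energy $H$ lasts at least $\varepsilon H^{1/2}$ steps. By (i), it increases $H^{0.7}$ by at most $CH^{0.475}$, and hence by at most a constant times its duration. Every cycle starting by time $k$ therefore has initial energy satisfying $H^{0.7}\le(2L)^{0.7}+Ck$. Since $1/0.7<3/2$, it follows that $H_t^*\le CL$ for $t\le k$.

The failure probabilities, summed over all powers of two, tend to zero as $h\to\infty$. ∎

*Proof of Theorem 2.1 for norming-together.* Realize each resampling draw in two stages. First select a resident as the bootstrap filter would. Then, with probability equal to the total normalized weight of the fresh family, replace it by a fresh trajectory chosen in proportion to its weight. Call $t$ an *injection time* if a replacement occurs.

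*Fresh trajectories have tiny weights.* Let $X'$ be the position sequence of an independent prior trajectory, and put $d_k=X_k'-y_k$. With $b=\lfloor(t-1)/30\rfloor$, define

$$
S_j=\sum_{k=3jb+1}^{3jb+b}(d_{k+2b}-2d_{k+b}+d_k),\qquad j=0,\dots,9.
$$

Given the target and the data, $S_j$ is a constant plus a linear combination of the noises of $X'$ in $(3jb,3(j+1)b]$. The coefficients sum to $b^3$. So the $S_j$ are conditionally independent Gaussians with variances at least $b^5/3$.

For an exact draw given $y_t$, their covariance matrix is reduced by a matrix of rank at most one. In either case, at least nine eigenvalues are at least $b^5/3$. If $\sum_{k<t}d_k^2\le t^{3.5}$, then every $|S_j|\le Ct^{2.25}$ by Cauchy–Schwarz. This has probability $O((t^{2.25}/t^{2.5})^9)=O(t^{-9/4})$.

By this bound, Gaussian tail bounds and the Borel–Cantelli lemma, the following hold almost surely for all large $t$.

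1. We have $B_t\le\log t$. Every fresh trajectory has weight at most $\exp(-t^{3.4})$, and its errors at time $t$ satisfy $|x|\le t^{1.55}$ and $|v|\le t^{0.55}$.
2. No particle is selected whose weight is below $e^{-t}$ times the largest weight in the pool.
3. Every particle has $|v|\le t^{1.1}$. This follows from statement 1 by induction.

*Injections stop.* Suppose statements 1–3 hold. A resident with $|x|\le t^{1.65}$ has weight at least $\exp(-Ct^{3.3})$, so its presence prevents an injection. Hence, at a large injection time $t$, all residents have $|x|>t^{1.65}$.

At time $t+1$, the children of the injected particles have $|x|\le2t^{1.55}$, while all other residents have $|x|\ge t^{1.65}/2$. By statement 2, only the former survive. Thus $H_{t+1}^*\le(t+1)^{1.6}$.

Let $\vartheta_k$ be the first $t\ge k$ with $H_t^*\le t^{1.6}$. We have shown that $\vartheta_k$ is almost surely finite on the event that there are infinitely many injections. Continue the bootstrap filter from this stopping time, using the same noise. By Lemma A.7, with conditional probability tending to one as $k\to\infty$, the continuation satisfies $H_t^*\le Ct^{1.6}$ for all $t\ge\vartheta_k$.

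The algorithm agrees with this continuation until its next injection. But the particles of the continuation are residents with $|x|\le t^{1.65}$, so no such injection occurs if statements 1 and 2 hold from time $k$ on. Letting $k\to\infty$ shows that there are almost surely only finitely many injections.

*Conclusion.* Switch off injections after a fixed time $k$. From then on the process is the bootstrap error chain, so it satisfies the applicable one of (a)–(c), with a limit $\mu$ in (c) that does not depend on $k$. It coincides with the original process at all times, with probability tending to one as $k\to\infty$. The almost sure statements, convergence in probability and convergence in total variation therefore all pass to the original process. ∎

*Proof of Theorem 2.2.* Particle 1 is fresh with probability $1/2$. Given the target and the data, the velocity of a prior trajectory at time $t$ is Gaussian with variance at least $t$. For an exact draw given $y_t$, the variance is at least

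$$
\operatorname{Var}(V_t\mid X_0,V_0,X_t)=t-\frac{3t^3}{4t^2-1}\sim\frac t4.
$$

In either case, the probability that some fresh trajectory has velocity within $\varepsilon\sqrt t$ of $V_t$ is at most $CN\varepsilon$ for large $t$. Choose $\varepsilon$ so that this is at most $1/4$. ∎

## Appendix B. Pseudo-code

**Sequential cross-pollination [1], as analyzed here.**

1. **Initialization.** Take $N$ fresh trajectories informed by $y_1$.
2. **Iteration.** For $t=2,3,\dots$:
   - Extend each current trajectory by the motion model in (2.1), and weight it by $g_t$.
   - Generate $N$ fresh trajectories informed by $y_t$, and weight each by $\prod_{k<t}g_k$.
   - Normalize the $2N$ weights jointly (norming-together), or give each family total weight $1/2$ (norming-apart).
   - Draw $N$ trajectories independently from the weighted pool.
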